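# The Sharp Mixing Exponent Across the Computational Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** How slow can Glauber dynamics be just past the uniqueness threshold? For the hard-core model on $n$-vertex graphs of fixed maximum degree $d$, at fugacity $(1+\delta)\lambda_c(d)$, Ju, Liu, and Yin showed that the worst-case mixing time is $\exp\{\Theta(n\delta^2/d)\}$ up to polynomial factors. We determine the constant. The worst-case mixing time is
$$
\exp\Big\{(1+o(1))\,\frac{3(d-2)}{4d^2}\,n\delta^2\Big\}\,n^{O(1)},
$$
where $o(1)\to0$ as $\delta\to0$, uniformly in $n$ and $d$. Thus, to leading order, no graph has a higher barrier than a random regular bipartite graph. Our upper bound keeps the polynomial factor of Ju, Liu, and Yin.

The proof follows field-dynamics localization with a Hellinger-type potential in place of the variance. It also computes the exact first-order rate at which the revealed vertices push the model back towards uniqueness.

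## 1. Introduction

Which graphs are hardest for a local sampler once uniqueness fails, and how hard are they? We study this question for the hard-core distribution
$$
\mu_{G,\lambda}(I)=\lambda^{|I|}/Z_G(\lambda)
$$
on the independent sets of an $n$-vertex simple graph $G=(V,E)$. Glauber dynamics resamples one uniformly chosen vertex per step. For maximum degree $d\ge3$, its behavior changes at the tree-uniqueness threshold $\lambda_c=\lambda_c(d)=(d-1)^{d-1}/(d-2)^d$.

The chain mixes in polynomial time up to and including $\lambda_c$ [CCYZ], and it can need exponential time above $\lambda_c$ [MWW]. Ju, Liu, and Yin [JLY] described the passage between these regimes. At $\lambda=(1+\delta)\lambda_c$ with small $\delta\ge0$, they proved
$$
t_{\rm mix}(\eta)\le Cn(n/d)^{1+\frac1{d-2}}\,e^{Cn\delta^2/d}\big(\log^2n+\log(1/\eta)\big)\tag{1.1}
$$
with a large absolute constant $C$ [JLY, Theorem 2.4]. For fixed $d$, their lower bound [JLY, Theorem 6.15] has exponent $(\kappa_d-O_d(\delta))n\delta^2$, where
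$$
\kappa_d=\frac{3(d-2)}{4d^2}.
$$
This exponent is the free-energy barrier of one random bipartite construction. Their results leave open whether a graph with short cycles, irregular degrees, or several interacting parts can have a higher barrier. We show that, to leading order, it cannot.

### 1.1. Main results

**The sharp exponent.**

**Theorem 1.1** (Degree-uniform mixing with the sharp exponent). *For every $\varepsilon>0$ there are $C,\delta_0>0$, depending only on $\varepsilon$, with the following property. Let $3\le d<n$, let $G$ have $n$ vertices and maximum degree at most $d$, and let $0\le\delta\le\delta_0$. For $0<\eta\le1/4$, Glauber dynamics at fugacity $(1+\delta)\lambda_c(d)$ satisfies*
$$
t_{\rm mix}(\eta)\le Cn\Big(\frac nd\Big)^{1+\frac1{d-2}}\exp\big\{(1+\varepsilon)\kappa_dn\delta^2\big\}\Big(\log^2n+\log\frac1\eta\Big).
$$

For fixed $d$, the lower bound of [JLY] already shows that $\kappa_d$ is optimal. A short argument gives optimality for growing $d$ as well. Let $T(n,d,\delta)$ be the largest value of $t_{\rm mix}(1/4)$ at fugacity $(1+\delta)\lambda_c(d)$, over $n$-vertex graphs of maximum degree $d$.

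**Theorem 1.2** (Worst-case mixing exponent). *There are absolute constants $C,\delta_1>0$ such that, for $3\le d<n$ and $0\le\delta\le\delta_1$,*
$$
T(n,d,\delta)\ge n^{-C}\exp\{(1-C\delta)\kappa_dn\delta^2\}.
$$
*Consequently, if $3\le d_n<n$, $\delta_n\to0$, and $n\delta_n^2/(d_n\log n)\to\infty$, then*
$$
\frac{\log T(n,d_n,\delta_n)}{\kappa_{d_n}n\delta_n^2}\longrightarrow1 .
$$

**Comparison with criticality.** We do not improve the polynomial factor in (1.1). It enters our proof only through bounds at $\lambda_c$, and crossing the threshold costs no further polynomial factor.

**Theorem 1.3** (Comparison with the critical chain). *Under the hypotheses of Theorem 1.1,*
$$
\frac{t_{\rm rel}(G,(1+\delta)\lambda_c)}{n}\le C\exp\{(1+\varepsilon)\kappa_dn\delta^2\}\,\max_H\frac{t_{\rm rel}(H,\lambda_c)}{|V(H)|},
$$
*where $H$ ranges over the nonempty induced subgraphs of $G$.*

Theorem 1.1 and the usual self-reduction [JVV] also give randomized approximate counting in time $\mathrm{poly}(n)\exp\{(1+\varepsilon)\kappa_dn\delta^2\}$ at fixed accuracy. This polynomial factor is larger than that of the counter in [JLY].

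### 1.2. Related work

**Mixing at and near the threshold.** The closest work is [JLY]. It integrates a covariance bound along the field dynamics of [CFYZ], using the localization framework of [CE, CCYZ] and the log-Sobolev criterion of Miao and Yin [MY]. We use the same localization. We also take from [JLY] the idea of measuring how marginals respond to finite external fields. Pei [Pei] uses a related field probe to prove a bound of the form (1.1), with a large constant, for ferromagnetic Ising models.

**Sharp barriers.** Ding, Lubetzky, and Peres [DLP] found the exponent $(\frac34+o(1))n\delta^2$ for the Curie–Weiss model, where the magnetization is a one-dimensional chain. Our upper bound has no such reduction available. Our lower bound combines the first-moment calculation of [MWW] with Ruozzi's Bethe inequality [Ruo].

**Tools.** We use Weitz's self-avoiding-walk tree [Wei], with the inverse hyperbolic sine coordinate and Euclidean contraction of [LLY, SSSY]. Bencs et al. [BGJ+] relate critical influences to self-intersections of non-backtracking walks, and a similar walk appears in Section 6. Our potential is suggested by the role of Hellinger affinity in binary testing [Che]. The passage from sets to functions is the classical dyadic truncation argument; see [BCLS].

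## 2. Proof outline

From now on we write $\lambda=e^\delta\lambda_c$. This is harmless because $\delta-\delta^2\le\log(1+\delta)\le\delta$. Put $\mu=\mu_{G,\lambda}$ and
$$
D=d-1,\quad N=\frac nd,\quad S=N\delta^2,\quad A=\frac{d-2}{2D},\quad B=\frac{d(d-2)}{3D^2}.
$$
Then $A\in[\frac14,\frac12]$, $B\in[\frac14,\frac13]$, and
$$
\kappa_dn\delta^2=(A^2/B)\,S\in[S/4,\,3S/4].
$$
Unsubscripted constants $c,C$ are absolute. We always take $\delta$ sufficiently small, in a way that never depends on $n$, $d$, or $G$.

### 2.1. The separation of phases under localization

Draw $X\sim\mu$ and reveal each occupied vertex at an independent exponential time of rate one. Let $P_t$ be the set of *pins* revealed by time $t\le\delta$, and let $\nu_t$ be the conditional law of $X$. The vertices outside the closed neighborhood of $P_t$ are *free*. On them, $\nu_t$ is the hard-core law at fugacity $e^{\delta-t}\lambda_c$.

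Let $\nu$ be a hard-core law with marginals $p_v$. Let $I_v(h)$ be the smallest interval that contains the marginal of $v$ whenever each fugacity is multiplied by its own factor in $[e^{-h},e^h]$. The following is a form of [JLY, Lemma 2.2], which we reprove in Section 5.

**Lemma 2.1** (Marginal ranges). *There are absolute constants $b_0,C_0>0$ such that, for $0\le s\le b\le b_0$, every hard-core law at fugacity $e^s\lambda_c$ on a graph of maximum degree at most $d$ satisfies $|I_v(b^{3/2})|\le C_0\sqrt b/d$.*

For $0<\sigma\le1$, define the *separation*
$$
\mathcal H_\sigma(\nu)=\sum_{v\text{ free}}\frac{|I_v(\sigma\delta^{3/2})|^2}{8p_v}.
$$

**Theorem 2.2** (Integrated separation). *There is an absolute constant $C_1$ with the following property. For every $\varepsilon>0$ there is $\sigma\in(0,1]$ such that, for every $K>0$ and all $0<\delta\le\delta_0(\varepsilon,K)$,*
$$
\Pr\Big[\int_0^\delta\mathcal H_\sigma(\nu_t)\,dt\ge\kappa_dn\delta^2+\varepsilon S+C_1\Big]\le e^{-K(1+S)}.
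$$

Informally, the constant arises as follows. One level of the tree recursion sends a half-width $a$ to about $a(1+A(\delta-t)-Ba^2)$. The vertices deleted by the pins lower this multiplier by a further $(1-A)t$ on average. Hence $a^2$ is at most about $(A\delta-t)_+/B$. The separation is about $2Na^2$, and
$$
\int_0^\delta\frac{2N(A\delta-t)_+}{B}\,dt=\kappa_dn\delta^2.\tag{2.1}
$$
A bound that ignores the deleted vertices loses the factor $1/A$.

### 2.2. From separation to mixing

Suppose two phases have marginals at opposite ends of the intervals $I_v$. A covariance bound then lets the variance decay at rate about $2\mathcal H_\sigma$. The Hellinger affinity of the two pin processes decays only at rate about $\mathcal H_\sigma$. Section 4 obtains the smaller rate for arbitrary functions and proves the next two statements.

**Lemma 2.3** (Entropy conservation). *There is an absolute constant $C_2$ such that every $f\ge0$ satisfies*
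$$
\tfrac{39}{40}\operatorname{Ent}_\mu f\le\mathbb E\operatorname{Ent}_{\nu_\delta}f+C_2S\,\mu(f).
$$

**Theorem 2.4** (Variance conservation). *For $\varepsilon>0$ and $\delta\le\delta_0(\varepsilon)$, every $f$ satisfies*
$$
\operatorname{Var}_\mu f\le C_\varepsilon\, e^{(1+\varepsilon)\kappa_dn\delta^2}\,\mathbb E\operatorname{Var}_{\nu_\delta}f.
$$

*Proof of Theorems 1.1 and 1.3.* Put $\mathcal D_\nu(f)=\sum_v\mathbb E_\nu\operatorname{Var}_\nu(f\mid X_{-v})$. The relaxation time per vertex is the supremum of $\operatorname{Var}_\nu f/\mathcal D_\nu(f)$. The law of total variance gives $\mathbb E\,\mathcal D_{\nu_\delta}(f)\le\mathcal D_\mu(f)$. Since $\nu_\delta$ is a critical law on an induced subgraph, Theorem 2.4 gives Theorem 1.3.

Put $Q=(n/d)^{1+1/(d-2)}$. By [JLY, Proposition 4.4] and [MY, Theorem 1.4 and Proposition 2.1], the hard-core law $\nu$ at $\lambda_c(d)$ on any induced subgraph of $G$ satisfies
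$$
\operatorname{Var}_\nu f\le CQ\,\mathcal D_\nu(f),\qquad \operatorname{Ent}_\nu(f^2)\le CQ(\log n)\,\mathcal D_\nu(f).
$$
Hence $t_{\rm rel}\le C_\varepsilon nQe^{(1+\varepsilon)\kappa_dn\delta^2}$. Rothaus's inequality [Rot] states that $\operatorname{Ent}_\mu(f^2)\le\operatorname{Ent}_\mu((f-\mu f)^2)+2\operatorname{Var}_\mu f$. Combined with Lemma 2.3, it gives
$$
\operatorname{Ent}_\mu(f^2)\le C_{\rm LS}\,\mathcal D_\mu(f),\qquad C_{\rm LS}=CQ\log n+C(1+S)\,t_{\rm rel}/n.
$$
Finally, [MY, Equation (8)] gives
$$
t_{\rm mix}(\eta)\le C\big(nC_{\rm LS}\log\log(e^2/\mu_{\min})+t_{\rm rel}\log(1/\eta)\big),
$$
where $\mu_{\min}$ is the least stationary probability. The double logarithm is $O(\log n)$. Absorb $1+S$ into $C_\varepsilon e^{\varepsilon S}$ and rescale $\varepsilon$. ∎

**Organization of the remaining proofs.** Section 4 derives the conservation bounds from Lemma 2.1 and Theorem 2.2. Section 5 studies the tree recursion, and Section 6 proves Theorem 2.2. Section 7 proves the lower bound.

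## 3. Preliminaries

Write $\Gamma(v)$ for the set of neighbors of $v$, $\Gamma[U]$ for the closed neighborhood of $U$, and $B_R(v)$ for a ball in $G$. All fugacities below lie in $[\lambda_c/2,2\lambda_c]$. Since $e\le D\lambda_c\le8$, every free marginal lies in $[c/d,24/d]$. We use the entropy inequality
$$
\nu'(f)\le D_{\rm KL}(\nu'\|\nu)+\log\nu(e^f).\tag{3.1}
$$

**The self-avoiding-walk tree.** Order the neighbors of each vertex of a graph $H$. A *chord* of a self-avoiding path $\gamma=(\gamma_0,\dots,\gamma_i)$ is an edge $\gamma_j\gamma_{j'}$ with $j'\ge j+2$. The nodes of $\mathcal T_v$ are the self-avoiding paths from $v$ in which, for every such chord, $\gamma_{j+1}$ precedes $\gamma_{j'}$ in the order at $\gamma_j$. A node inherits the fugacity of its last vertex. Define $x_\gamma$ from the leaves upward by
$$
\frac{x_\gamma}{1-x_\gamma}=\lambda_\gamma\prod_{\gamma'\text{ child of }\gamma}(1-x_{\gamma'}).
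$$
The value at the root is the marginal of $v$ in $H$ [Wei, Theorem 3.1].

Two facts follow from the definition. First, a self-avoiding extension of a node that adds no chord is again a node. Second, under independent uniform orders, a path with $c$ chords is a node with probability at most $1/(1+c)$. Indeed, this probability is $\prod_j(1+c_j)^{-1}$, where $c_j$ chords have earlier endpoint $\gamma_j$.

**The generator of the localization.** Write $\nu_t=\nu_{t,P_t}$, where $\nu_{t,P}(I)\propto\mu(I)e^{-t|I|}\mathbf 1_{I\supseteq P}$. The process $(t,P_t)$ is Markov, with generator
$$
\mathcal L\phi(t,P)=\partial_t\phi(t,P)+\sum_{v\text{ free}}p_v\big(\phi(t,P+v)-\phi(t,P)\big).
$$
Let $f\ge0$, and let $p'_v$ be the marginals of the law proportional to $f\nu_{t,P}$. Then
$$
\nu_{t,P+v}(f)=\frac{p'_v}{p_v}\,\nu_{t,P}(f),\qquad \partial_t\nu_{t,P}(f)=-\nu_{t,P}(f)\sum_{v\text{ free}}(p'_v-p_v).\tag{3.2}
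$$

## 4. Conservation of entropy and variance

In this section $\delta>0$, and all vertex sums run over free vertices.

### 4.1. Marginals under a change of measure

Decrease $b_0$ so that $\bar r=C_0\sqrt{b_0}\le1$, and put $\chi(y)=\min\{y,y^2\}$.

**Lemma 4.1.** *Let $\nu=\nu_{t,P}$, let $\nu'\ll\nu$ have marginals $p'_v$, and put $\mathsf K=D_{\rm KL}(\nu'\|\nu)$. For $\delta\le b\le b_0$ and $0<\sigma\le1$, put*
$$
y_v=d\,|p'_v-p_v|,\qquad e_v=d\cdot\operatorname{dist}\big(p'_v,I_v(\sigma b^{3/2})\big)\le y_v .
$$

*(i) If $C_0\sqrt\delta\le r\le\bar r$, then $\frac1d\sum_v(y_v-r)_+\le C_0^3\mathsf K/r^3$.*

*(ii) $\frac1d\sum_v\chi(e_v)\le C\mathsf K/(\sigma b)$.*

*(iii) Both $\frac1d\sum_v\chi(y_v)$ and $\sum_v\big(p'_v\log\frac{p'_v}{p_v}-p'_v+p_v\big)$ are at most $C(Nb+\mathsf K/b)$.*

*Proof.* Let $c_v$ be $1$, $-1$, or $0$ according as $p'_v$ lies above, below, or in $I_v(h)$. By convexity, $\log\nu(e^{h\langle c,X\rangle})\le h\langle c,\tilde p\rangle$, where $\tilde p_v\in I_v(h)$ are the marginals under this tilt. Thus (3.1) gives
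$$
\sum_v\operatorname{dist}(p'_v,I_v(h))\le\mathsf K/h.\tag{4.1}
$$
Taking $h=(r/C_0)^3$ and using Lemma 2.1 proves (i).

For (ii), use $\bar r\chi(y)\le2\int_0^{\bar r}(y-r)_+\,dr$. Apply (4.1) with $h=\sigma b^{3/2}$ when $r\le C_0\sqrt b$, and apply (i) for larger $r$. The two parts of the integral are $O(\mathsf K/(\sigma b))$ and $O(\mathsf K/b)$.

With $\sigma=1$ we have $y_v\le e_v+C_0\sqrt b$, so (ii) gives the first bound in (iii).

For the second bound, let $\lambda'$ be the fugacity of $\nu$ and put $U=\{v:p'_v\ge e^2\lambda'\}$. Outside $U$, the summand is at most $(p'_v-p_v)^2/p_v\le C\chi(y_v)/d$. Any $j$ free vertices are all occupied with probability at most $(\lambda')^j$. Expanding the product therefore gives
$$
\nu\Big(\prod_{v\in U}(p'_v/\lambda')^{X_v}\Big)\le\prod_{v\in U}(1+p'_v).
$$
By (3.1), $\sum_Up'_v\log(p'_v/\lambda')\le\mathsf K+\sum_Up'_v$. Each logarithm is at least $2$, so the left side is at most $2\mathsf K$. Since $p_v\ge c\lambda'$, the set $U$ contributes $O(\mathsf K)$. ∎

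*Proof of Lemma 2.3.* Normalize $\mu(f)=1$ and put $E(t)=\mathbb E\operatorname{Ent}_{\nu_t}f$. The process $\nu_t(f\log f)$ is a martingale, and (3.2) gives
$$
\mathcal L\big[\nu(f)\log\nu(f)\big]=\nu(f)\sum_v\Big(p'_v\log\frac{p'_v}{p_v}-p'_v+p_v\Big).
$$
By Lemma 4.1(iii), $0\le-E'(t)\le C(Nb+E(t)/b)$. Hence $E(0)-E(\delta)\le C\delta(Nb+E(0)/b)$. Take $b=40C\delta$. ∎

### 4.2. Small sets

Put $\mathcal F(g)=\mathbb E\operatorname{Var}_{\nu_\delta}g$ and $L_0=40(C_2S+2)$.

**Lemma 4.2.** *Let $\mathcal A\subseteq\mathcal A'$ be events with $\mu(\mathcal A')\le\min\{8\mu(\mathcal A),e^{-L_0}\}$. If $g=1$ on $\mathcal A$ and $g=0$ off $\mathcal A'$, then $\mu(\mathcal A)\le4\mathcal F(g)$.*

*Proof.* Assume $\mu(\mathcal A)>0$. Put $L=-\log\mu(\mathcal A')\ge L_0$ and $Y=-\log\nu_\delta(\mathcal A')$. Let $\Pr'$ and $\mathbb E'$ denote conditioning on $X\in\mathcal A'$. Under this conditioning, the law of the pins has density $e^{L-Y}$. Hence $\mathbb E'(Y-L)_+\le\mathbb E'e^{Y-L}\le1$. Lemma 2.3, applied to $\mathbf 1_{\mathcal A'}/\mu(\mathcal A')$, gives
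$$
\tfrac{39}{40}L-C_2S\le\mathbb E'Y\le\log2+L\,{\Pr}'(Y\ge\log2)+1.
$$
Thus $\Pr'(\nu_\delta(\mathcal A')>\frac12)\le\frac1{20}$. It follows that $\Pr(X\in\mathcal A,\ \nu_\delta(\mathcal A')\le\frac12)\ge\mu(\mathcal A)/2$. Now use $\operatorname{Var}_\nu g\ge\nu(\mathcal A)(1-\nu(\mathcal A'))$. ∎

### 4.3. A Hellinger-type potential

**Proposition 4.3.** *Let $\theta>0$ be sufficiently small and let $\delta\le\delta_0(\theta)$. Suppose $0\le g\le1$, $\mu(g=0)\ge\frac12$, and $\mu(g=1)\ge e^{-L_0}/8$. Then*
$$
\mu(g=1)\le C_\theta\,e^{\kappa_dn\delta^2+C\theta S}\,\mathcal F(g).
$$

*Proof.* Take $\sigma$ from Theorem 2.2 with $\varepsilon=\theta$. Define
$$
\Theta(\alpha,\beta)=(\alpha^{-\theta}+\beta^{-\theta})^{-1/\theta},\qquad
\Psi(\nu)=\max_{0\le r<r'\le1}(r'-r)^2\,\Theta\big(\nu(g\ge r'),\nu(g\le r)\big),
$$
with $\Theta=0$ when $\alpha\beta=0$. The function $\Theta$ lies between $2^{-1/\theta}\min\{\alpha,\beta\}$ and $\min\{\alpha,\beta\}$. Hence
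$$
\Psi(\nu)\le\min\{1,\,4\operatorname{Var}_\nu g\},\qquad\Psi(\mu)\ge2^{-1/\theta}\mu(g=1).\tag{4.2}
$$
Let $L$ be a number to be chosen later. We bound $\mathcal L\Psi$ at a law $\nu=\nu_{t,P}$ with $\Psi(\nu)>e^{-L}$. Fix maximizing thresholds $r<r'$. Let $\mathcal A=\{g\ge r'\}$ and $\mathcal B=\{g\le r\}$ have probabilities $\alpha,\beta>e^{-L}$, and put
$$
w=\frac{\alpha^{-\theta}}{\alpha^{-\theta}+\beta^{-\theta}}.
$$

**A dichotomy at the maximum.** We claim that
$$
\min\{\alpha,\beta\}\ge c_\theta\qquad\text{or}\qquad w(1-w)\le4\theta.\tag{4.3}
$$
By symmetry, suppose $\nu(g\le\frac{r+r'}2)\ge\frac12$. Moving $r$ to the midpoint shows that $\frac14\Theta(\alpha,\frac12)\le\Theta(\alpha,\beta)$. Therefore
$$
\beta^{-\theta}\le(4^\theta-1)\alpha^{-\theta}+8^\theta\le2\theta\alpha^{-\theta}+2.
$$
If $\alpha^\theta\ge\theta$, then $\beta^\theta\ge\frac14$, which is the first alternative. Otherwise $1-w\le\alpha^\theta\beta^{-\theta}\le4\theta$.

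**The drift at fixed thresholds.** Let $p_v^{\mathcal A},p_v^{\mathcal B}$ be the conditional marginals. By (3.2) and the homogeneity of $\Theta$, we have $\mathcal L\Theta=-\Theta\sum_v\Delta_v$, where
$$
\Delta_v=wp_v^{\mathcal A}+(1-w)p_v^{\mathcal B}-\big(w(p_v^{\mathcal A})^{-\theta}+(1-w)(p_v^{\mathcal B})^{-\theta}\big)^{-1/\theta}.
$$
The two conditional laws have relative entropies $\log(1/\alpha)$ and $\log(1/\beta)$, both at most $L$.

Call $v$ *exceptional* if one of its conditional marginals differs from $p_v$ by more than $\theta p_v$. At such a vertex, $\Delta_v$ is at most $1+1/\theta$ times the larger difference. Lemma 4.1(i), with threshold $c\theta$, bounds the total contribution of these vertices by $C_\theta L$.

For the other vertices, consider $\phi(b)=(wa^{-\theta}+(1-w)b^{-\theta})^{-1/\theta}$. It satisfies $\phi(a)=a$, $\phi'(a)=1-w$, and
$$
-\phi''(b)=(1+\theta)\,w(1-w)\,\phi(b)^{1+2\theta}a^{-\theta}b^{-2-\theta}.
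$$
Taylor's theorem gives
$$
\Delta_v\le(1+C\theta)\,w(1-w)\,\frac{(p_v^{\mathcal A}-p_v^{\mathcal B})^2}{2p_v}.
$$
At these vertices, the quantities $e_v\le y_v$ of Lemma 4.1 are at most one for both conditional laws. Apply that lemma with $b=\delta$.

In the first case of (4.3), use $w(1-w)\le\frac14$ and
$$
|p_v^{\mathcal A}-p_v^{\mathcal B}|\le|I_v(\sigma\delta^{3/2})|+(e_v^{\mathcal A}+e_v^{\mathcal B})/d.
$$
Both entropies are at most $C_\theta$, so part (ii) bounds the sum by $(1+C\theta)\mathcal H_\sigma+C_\theta/\delta$. In the second case, part (iii) bounds it by $C\theta(N\delta+L/\delta)$. If $C_\theta\delta\le\theta$, then in both cases
$$
\sum_v\Delta_v\le\varrho:=(1+C\theta)\mathcal H_\sigma(\nu)+\frac{C\theta(S+L)+C_\theta}{\delta}.
$$

**Stopping.** It suffices to maximize over thresholds that are values of $g$. Thus, for each $P$, $\Psi$ is a maximum of finitely many smooth functions of $t$. Its right derivative and its jumps are at least those of a maximizing term. Hence $\mathcal L\Psi\ge-\varrho\Psi$ while $\Psi>e^{-L}$.

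Stop at the first time when $\Psi\le e^{-L}$, or $\int_0^t\mathcal H_\sigma$ reaches the threshold in Theorem 2.2, or $t=\delta$. By Dynkin's formula, the stopped process $\exp(\int_0^t\varrho)\,\Psi(\nu_t)$ is a submartingale. Its exponent is at most
$$
E=\kappa_dn\delta^2+C\theta(S+L)+C_\theta.
$$
For small $\theta$, the coefficient of $L$ here is at most $\frac12$. By (4.2), we can therefore choose $L=C'S+C'_\theta$, with $C'$ absolute, so that $2e^{E-L}\le\Psi(\mu)/2$. Choose $K=K(\theta)$ with $K(1+S)\ge L$. Theorem 2.2 and (4.2) now give
$$
\Psi(\mu)\le e^E\big(4\mathcal F(g)+2e^{-L}\big).
$$
Thus $\Psi(\mu)\le8e^E\mathcal F(g)$, and (4.2) completes the proof. ∎

*Proof of Theorem 2.4.* Subtract a median from $f$. For $i\in\mathbb Z$, put
$$
\pi_i=\mu(f\ge2^i),\qquad g_i=\min\{(2^{-i}f-1)_+,1\}.
$$
If $\pi_{i+1}>\pi_i/8$, then Lemma 4.2 applies to $g_i$ when $\pi_i\le e^{-L_0}$, and Proposition 4.3 applies otherwise. In every case,
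$$
\pi_{i+1}\le\Lambda\mathcal F(g_i)+\pi_i/8,\qquad\Lambda=C_\theta e^{\kappa_dn\delta^2+C\theta S}.
$$
Between any two configurations, the increments of the functions $2^ig_i$ have one sign and sum to the increment of $f_+$. Therefore $\sum_i4^i\mathcal F(g_i)\le\mathcal F(f)$.

Multiplying the last display by $4^{i+1}$ and summing gives $\sum_i4^i\pi_i\le8\Lambda\mathcal F(f)$. Hence $\mu(f_+^2)\le32\Lambda\mathcal F(f)$. Apply the same argument to $-f$, and take $\theta$ to be a small multiple of $\varepsilon$. ∎

## 5. The tree recursion near criticality

### 5.1. One level

Encode a value $x$ by the number $z\ge0$ with $x=\tanh^2(z/\sqrt D)$. All nodes have $z\in[0,4]$, and a missing child is given $z=0$. At fugacity $e^s\lambda_c$, the recursion at a nonroot node becomes
$$
F_s(z_1,\dots,z_D)=\sqrt D\,\operatorname{arsinh}\frac{\sqrt{e^s\lambda_c}}{\prod_i\cosh(z_i/\sqrt D)}.
$$
Writing $x$ for the value of the parent, we have
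$$
-\partial_iF_s=\sqrt{xx_i},\qquad\partial_sF_s=\tfrac12\sqrt{Dx}\le2.
$$
Let $z_*$ encode the critical fixed point $x=1/D$. All norms $\|\cdot\|_q$ are normalized by the number of positions, including missing ones.

**Lemma 5.1** (One-step contraction). *Let $z,z'\in[0,4]^D$ and $y=\|z-z'\|_2$.*

*(i) Given $\varepsilon>0$, if $s,a\ge0$ are small in terms of $\varepsilon$ and $y\le2a$, then*
$$
|F_s(z)-F_s(z')|\le2a\big(1+(A+\varepsilon)s-(B-\varepsilon)a^2\big).
$$

*(ii) $|F_0(z)-F_0(z')|\le y-cy^3$.*

*(iii) $Dx\sum_ix_i\le e^s$ for $s\ge0$.*

*Proof.* Define $\bar x$ by $(1-\bar x)^D=\prod_i(1-x_i)$, and let $\bar z$ encode it. Then $F_s(z)=f_s(\bar z)$, where $f_s(u)=F_s(u,\dots,u)$. We have $\partial\bar z/\partial z_i=D^{-1}\sqrt{x_i/\bar x}$, and AM–GM gives $\sum_ix_i\le D\bar x$. By Cauchy–Schwarz, $|\bar z-\bar z'|\le y$.

Put $\phi_s=-f_s'=D\sqrt{x\bar x}$, where $x$ is now a function of $\bar x$. The derivative
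$$
\frac{d}{d\bar x}\log(x\bar x)=\frac1{\bar x}-\frac{D(1-x)}{1-\bar x}
$$
is strictly decreasing. At $s=0$ it vanishes at $\bar x=x=1/D$. Hence $\phi_0\le1$, with equality only at $z_*$. Since $\phi_s^2\le e^s\phi_0^2$, this proves (iii).

At the fixed point, the displayed expression has derivative $-D^2d/(d-2)$, and $d\bar x/d\bar z=2(d-2)/D^2$. Also $\partial_s\log\phi_s=(1-x)/2$. Thus
$$
\phi_0''(z_*)=-6B,\qquad\partial_s\phi_s(z_*)\big|_{s=0}=A.
$$
The function $\phi_s(u)$ extends smoothly to $1/D\in[0,\frac12]$. At $1/D=0$ it equals $ue^{(1+s-u^2)/2}$, which has the same properties. Compactness therefore gives the following bounds uniformly in $d$, for small $s\ge0$:

- $\phi_0(u)\le1-c(u-z_*)^2$ on $[0,4]$.
- $\phi_s(u)\le1+(A+\varepsilon)s-3(B-\varepsilon)(u-z_*)^2$ when $|u-z_*|\le2r_\varepsilon$, for some $r_\varepsilon>0$.
- $\phi_s(u)\le1-c_\varepsilon$ when $|u-z_*|\ge r_\varepsilon$.

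The average of $(u-z_*)^2$ over an interval of length $2a'$ is at least $a'^2/3$. Integrate between $\bar z$ and $\bar z'$. The resulting bounds increase with the length of the interval, which proves (i) and (ii). ∎

**Envelopes and the root.** Let $0\le s\le b\le b_0$ and $0\le h\le b^{3/2}$. At the nonroot nodes of $\mathcal T_v$, define
$$
z_\gamma^\pm=F_{s\pm h}\big((z_{\gamma'}^\mp)_{\gamma'\text{ child of }\gamma}\big),\qquad a_\gamma=\tfrac12(z_\gamma^+-z_\gamma^-).
$$
Missing nodes have $z^\pm=a=0$. By monotonicity, every tilt allowed in $I_v(h)$ gives a value in $[z_\gamma^-,z_\gamma^+]$. If the half-widths of the children have $2$-norm at most $a$, then Lemma 5.1(i) gives
$$
a_\gamma\le a\big(1+(A+\varepsilon)s-(B-\varepsilon)a^2\big)+2h.\tag{5.1}
$$
With $\varepsilon=\frac18$ and $a=4\sqrt b$, the right side is at most $a+(4-8+2)b^{3/2}\le a$. For small enough $b_0$, induction gives
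$$
a_\gamma\le4\sqrt b.\tag{5.2}
$$

At the root, let $x_i$ be the unperturbed values of the children and $a_i$ their half-widths. Put
$$
a_v^2=\frac1d\sum_ia_i^2,\qquad\rho_v=\frac{d^2}{D}\,p_v(1-p_v)^2\sum_ix_i.
$$
The root marginal satisfies $-\partial p_v/\partial z_i=2p_v(1-p_v)\sqrt{x_i/D}$. This derivative changes by $O(\sqrt b/d^2)$ over the envelopes. By Cauchy–Schwarz,
$$
|I_v(h)|\le4p_v(1-p_v)\Big(\frac dD\sum_ix_i\Big)^{1/2}a_v+O(b/d).
$$
Together with (5.2), this proves Lemma 2.1. It also gives
$$
\frac{|I_v(h)|^2}{8p_v}\le\frac2d\,\rho_va_v^2+O(b^{3/2}/d).\tag{5.3}
$$
Removing one child of the root and applying Lemma 5.1(iii) shows that
$$
\rho_v\le1+C(s+1/d).\tag{5.4}
$$
If $s=0$ and the root has $d$ children of value $z_*$, then $dp_v=\rho_v=1$.

### 5.2. Nearly complete trees

**Lemma 5.2.** *For every $\varepsilon>0$ there are $R$ and $\zeta>0$, independent of $d$, with the following property. Take a finite rooted subtree of the $D$-ary tree whose fugacities lie in $[e^{-\zeta}\lambda_c,e^\zeta\lambda_c]$. If it has at least $(1-\zeta)D^R$ nodes at depth $R$, then its root satisfies $|z-z_*|\le\varepsilon$.*

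*Proof.* Let $e_i\le16$ be the average of $(z-z_*)^2$ over all $D^i$ positions at depth $i$. For $i\le R$, at most a $\zeta$ fraction of these positions are missing. Apply Lemma 5.1(ii), with $z'=(z_*,\dots,z_*)$, at the other positions. Squaring, averaging, and using Jensen's inequality gives
$$
e_i\le e_{i+1}-ce_{i+1}^2+C\zeta.
$$
Hence $e_0\le\varepsilon^2$ when $R$ is large and $\zeta$ is small. ∎

### 5.3. The cost of one deletion

Put $c_*=d^2/(2D^2)$, so that $c_*D/d=1-A$.

**Lemma 5.3** (One deleted subtree). *Fix $d$ and $\varepsilon>0$. There are $q_0\ge2$ and $r_0\ge1$ such that the following holds for $q\ge q_0$ and $r_0\le r\le k$. Remove one node at depth $r$, with its descendants, from the $D$-ary tree of depth $k$. At fugacity $\lambda_c$, regard the root value $z$ as a function of the leaf values. When all leaves equal $z_*$, its derivative has norm at most $\exp\{-(c_*-\varepsilon)D^{-r}\}$ with respect to $\|\cdot\|_q$.*

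*Proof.* Only the ancestors of the removed node differ from the fixed point. Let $x_i=\xi_i/D$ be the value $i$ levels above that node. Then $x_0=0$ and
$$
\frac{x_{i+1}}{1-x_{i+1}}=\frac{D}{(D-1)^2}(1-x_i).
$$
Put $b_i=1-(-1/D)^i$. The identity $Db_{i+2}-b_i=(D-1)b_{i+1}$ shows that $\xi_i=b_i/b_{i+2}$.

In absolute value, the derivative with respect to a leaf is the product of $\sqrt{xx'}$ over the edges of its path to the root. Let $q'\in[1,2]$ be conjugate to $q$. The required norm is $Q_r(q')^{1/q'}$, where $Q_0=0$ and
$$
Q_i=\frac1D(\xi_i\xi_{i-1})^{q'/2}\,Q_{i-1}+\frac{D-1}D\,\xi_i^{q'/2}.\tag{5.5}
$$

First take $q'=1$. Then $J_i=b_{i+1}\sqrt{b_ib_{i+2}}\,Q_i$ satisfies $J_i=J_{i-1}/D+\frac{D-1}Db_ib_{i+1}$. For even $r$, summing gives
$$
D^rJ_r=D^r-1-D^{-2}(1-D^{-r}).
$$
Moreover, $b_{r+1}\sqrt{b_rb_{r+2}}=1-\frac12(1-1/D)^2D^{-r}+O(D^{-2r})$. Thus, along even $r$,
$$
D^r\big(1-Q_r(1)\big)\longrightarrow1+D^{-2}-\tfrac12(1-1/D)^2=c_*.
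$$

For any $q'\in[1,2]$, Lemma 5.1(iii) and concavity show that the two coefficients in (5.5) sum to at most one. Hence $Q_i\le1$ and
$$
1-Q_i\ge D^{-1}(\xi_i\xi_{i-1})^{q'/2}(1-Q_{i-1}).
$$
Since $\xi_i=1+O(D^{-i})$, every $r\ge r_0$ satisfies
$$
D^r\big(1-Q_r(q')\big)\ge(1-CD^{-r_0})\,D^{r_0}\big(1-Q_{r_0}(q')\big).
$$
Choose a large even $r_0$, and then take $q'$ close to one. The bound $Q^{1/q'}\le e^{-(1-Q)/q'}$ finishes the proof. ∎

## 6. The effect of the revealed vertices

We now prove Theorem 2.2. Fix $0<\varepsilon<\frac1{10}$, and put $\sigma=\varepsilon^{3/2}/2$ and $h=\sigma\delta^{3/2}$. Given $t$ and $P$, we use the trees and envelopes of $H=G-\Gamma[P]$, with $s=\delta-t$ and $b=\delta$. Define $M>0$ and $g$ by
$$
BM^2=(A\delta-t)_++3\varepsilon\delta,\qquad g=As-BM^2+\varepsilon\delta.
$$
Then $M\ge3\sqrt{\varepsilon\delta}$, $|g|\le\delta$, and
$$
g-(1-A-\varepsilon)t\le-\varepsilon\delta.\tag{6.1}
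$$

For an exponent $q\ge2$, put $m_\gamma=(a_\gamma/M)^q$. By (5.2), $m_\gamma\le e^{q/\varepsilon}$. Let $a$ be the $2$-norm of the half-widths of the children of $\gamma$. Apply (5.1) with accuracy $\varepsilon/34$, noting that $s+a^2\le17\delta$ and $2h\le\varepsilon\delta M/3$. This gives $a_\gamma\le e^ga$ if $a\ge M$, and $a_\gamma\le a+\delta M$ otherwise. For small $q\delta$, both cases imply
$$
m_\gamma\le e^{qg}(a/M)^q+3q\delta.\tag{6.2}
$$

### 6.1. A killed walk and its credits

Give each vertex of $G$ exactly $d$ ports: one for each incident edge, with the rest *dangling*. Start at a uniform vertex $\omega_0$ and leave through a uniform port. Afterwards, leave each vertex through a uniform port other than the one used to enter it.

Independently draw an integer $\mathsf C\ge0$ with $\Pr(\mathsf C\ge c)=1/(1+c)$ for all integers $c\ge0$. Let $\tau$ be the first step at which the walk takes a dangling port, revisits a vertex, or has more than $\mathsf C$ chords. A self-avoiding path $\gamma$ with $i\ge1$ edges and $c$ chords satisfies
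$$
\Pr(\tau>i,\ \omega_{\le i}=\gamma)=\frac1{ndD^{i-1}(1+c)}.
$$
This is unchanged when $\gamma$ is reversed. Hence every $U\subseteq V$ satisfies
$$
\Pr(\tau>i,\ \omega_i\in U)=\Pr(\tau>i,\ \omega_0\in U)\le|U|/n.\tag{6.3}
$$

The next lemma assigns each path a *credit*, which records the extra contraction caused by nearby pins.

**Lemma 6.1** (Credits). *For each $d$ there are an exponent $q\ge2$ and an integer $k\ge1$, both at most $C_\varepsilon$, with $(11/\varepsilon)^{2/q}\le1+\varepsilon$ and the following property. There are numbers $Y(\gamma,P)\ge0$, independent of $t$ and of the neighbor orders. Put $J=\lceil1/(\varepsilon^2k\delta)\rceil$ and*
$$
\Lambda_j(P)=\mathbb E_\omega\Big[\mathbf 1_{\tau>1+jk}\exp\Big\{-q\sum_{l=0}^{j-1}Y(\omega_{\le1+lk},P)\Big\}\Big].
$$
*Whenever $\delta\le\delta_0(\varepsilon)$, $t\le\delta$, $|P|\le100N\delta$, and $j\le J$, the following hold for all neighbor orders.*

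*(a) At every nonroot node, with the sum over descendants $k$ levels below it,*
$$
m_\gamma\le e^{qkg-qY(\gamma,P)}\,D^{-k}\sum_{\gamma'}m_{\gamma'}+4qk\delta.
$$

*(b) $|\Lambda_j(P+v)-\Lambda_j(P)|\le C_\varepsilon/(N\delta)$ for every free $v$.*

*(c) $\mathcal L\Lambda_j\le-q(1-A-\varepsilon)kj\,\Lambda_j+C_\varepsilon\log(1/\delta)$.*

*(d) There is a set $V'$ with $\mathbb E_\omega[\min\{\tau,1+Jk\}\mathbf 1_{\omega_0\in V'}]\le C_\varepsilon$ such that $\rho_v\le1+\varepsilon$ for all free $v\notin V'$.*

We first deduce the theorem, and then prove the lemma in two ranges of $d$.

*Proof of Theorem 2.2.* Lemma 2.1 gives $\int_0^\delta\mathcal H_\sigma\le CS$ deterministically. By taking $C_1>C$, we may assume $S\ge1$.

**Concentration.** Pins arrive at total rate at most $24N$. Hence $\Pr(|P_\delta|>100N\delta)\le e^{-N\delta}$. Stop the process if this size is exceeded.

Fix $j\le J$ and put $Z_t=e^{q(1-A-\varepsilon)kjt}\Lambda_j(P_t)$. The exponential factor is at most $C_\varepsilon$, and $Z_0\le1$. By (b) and (c), the jumps of $Z$ have size at most $C_\varepsilon/(N\delta)$, and its drift is at most $C_\varepsilon\log(1/\delta)$. For $\vartheta=c_\varepsilon N\delta$ with small $c_\varepsilon$, it follows that
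$$
\mathcal Le^{\vartheta Z}\le C_\varepsilon\Big(\vartheta\log\frac1\delta+\frac{\vartheta^2}{N\delta^2}\Big)e^{\vartheta Z}\le\frac{\vartheta}{2\delta}\,e^{\vartheta Z}.
$$
The maximal inequality for supermartingales gives $\Pr(\sup_tZ_t\ge2)\le e^{-\vartheta/2}$. Since $N\delta=S/\delta$ and $J\le C_\varepsilon/\delta$, all these failure probabilities sum to at most $e^{-K(1+S)}$ for small $\delta$. Outside the failure events,
$$
\Lambda_j(P_t)\le2e^{-q(1-A-\varepsilon)kjt}\qquad(j\le J,\ t\le\delta).\tag{6.4}
$$

**Summing over paths.** Fix $t$ and a pin set $P=P_t$ satisfying these bounds. For free $v$, let $m_v$ be the average over all neighbor orders of $d^{-1}\sum_\gamma m_\gamma$, where the sum runs over the children of the root of $\mathcal T_v$.

Iterate (a) $J$ times and average over the orders. A path with $c$ chords is a node with probability at most $1/(1+c)$, which is its survival weight under the walk. Therefore
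$$
\frac1n\sum_vm_v\le4qk\delta\sum_{j<J}e^{qkgj}\Lambda_j+e^{q/\varepsilon}e^{qkgJ}\Lambda_J.
$$
By (6.1), (6.4), and the choice of $J$, the right side is at most
$$
\frac{8qk\delta}{1-e^{-qk\varepsilon\delta}}+2\le\frac{11}\varepsilon.
$$
Restrict the same expansion to $\omega_0\in V'$ and drop the credits. Then (d) gives $\frac1n\sum_{v\in V'}m_v\le C_\varepsilon\delta$.

The interval $I_v$ does not depend on the orders. For each $v$ we may therefore use orders with $a_v^2\le M^2m_v^{2/q}$. Now (5.3), (5.4), (d), and Jensen's inequality give
$$
\begin{aligned}
\mathcal H_\sigma(\nu_t)&\le2NM^2\big((1+\varepsilon)^2+C_\varepsilon\delta^{2/q}\big)+CN\delta^{3/2}\\
&\le\frac{2N(A\delta-t)_+}B+C\varepsilon N\delta.
\end{aligned}
$$
Integrate using (2.1), and rescale $\varepsilon$. ∎

### 6.2. Large degree

Put $\varepsilon'=\varepsilon/10$. We prove Lemma 6.1 for $d\ge d_0(\varepsilon)$, with $k=1$.

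Choose $q\ge1/\varepsilon'$ large enough for the lemma. Take $R,\zeta$ from Lemma 5.2, at an accuracy that makes the root satisfy $Dx\ge1-\varepsilon'/2$. Decrease $\zeta$ so that $\zeta\le\varepsilon'/(2q)$. Finally, take $d_0$ large; in particular, $D\ge2q/\varepsilon'$. By (5.4), part (d) holds with $V'=\varnothing$.

For $\gamma=(\gamma_0,\dots,\gamma_i)$, put
$$
U(\gamma)=\Gamma(\gamma_i)\setminus\Gamma[\{\gamma_0,\dots,\gamma_{i-1}\}],\qquad
Y(\gamma,P)=\Big(\frac12-\frac1q\Big)\frac{|U(\gamma)\cap\Gamma[P]|}D.
$$
The sets $U_i=U(\omega_{\le i})$ along a walk are disjoint.

If a fraction $y$ of the children is missing, Hölder's inequality gives $\|a\|_2^q\le(1-y)^{q/2-1}\|a\|_q^q$. With (6.2), this proves (a). By (6.3), $\mathbb E[\mathbf 1_{\tau>i}|\Gamma(\omega_i)\cap\Gamma[v]|]\le d(d+1)/n$. Summing over $i\le J$ proves (b).

**Faulty steps.** For $i\ge1$, call the step leaving $\omega_i$ *faulty* unless it lands in $U_i\setminus\Gamma[P]$. A step that is not faulty cannot kill the walk. A faulty step kills the walk, adds a chord, or enters $\Gamma[P]$. By (6.3), the expected number of faulty steps that start before time $\min\{\tau,2J\}$ is at most
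$$
1+\mathbb E\min\{\mathsf C,2J\}+2J\,|\Gamma[P]|/n\le C_\varepsilon\log(1/\delta).
$$
Let $\phi_i$ be the conditional probability, given $\omega_{\le i}$, of a faulty step among the next $R+2$ steps. Charging each $i$ to the first such step gives
$$
\mathbb E\sum_{i=1}^J\mathbf 1_{\tau>i}\,\phi_i\le C_\varepsilon\log(1/\delta).\tag{6.5}
$$

**Useful continuations.** Fix a walk with $\tau>1+j$, and let $1\le i\le j$. Call a two-step continuation $(w,v)$ of $\omega_{\le i}$ *useful* if neither step is faulty and, given this continuation, the next $R$ steps contain a fault with probability at most $\zeta$. By Markov's inequality, there are at least $(1-\phi_i/\zeta)D^2$ useful continuations. Each has two properties.

First, $p_v\ge(1-\varepsilon')/d$. Indeed, at least $(1-\zeta)D^R$ chordless paths of length $R$ in $H$ start at $v$ and avoid $w$. Lemma 5.2 therefore applies to $\mathcal T_v$ with the branch of $w$ removed. Restoring that branch changes the root odds by a factor $1-O(1/d)$.

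Second, $|\Gamma(v)\cap\Gamma[\omega_{\le i}]|\le1+\zeta D\le\varepsilon'D/q$. This holds because a step from $v$ to any such vertex other than $w$ is faulty.

Let $n_v$ count the useful continuations ending at $v$, over all $i\le j$. Their middle vertices are distinct, because the $U_i$ are disjoint. The second property, applied at the last such $i$, gives $n_v\le\varepsilon'D/q$. Pinning $v$ deletes all these middle vertices. It therefore increases the total credit by some $\Delta_v\ge(\frac12-\frac1q)n_v/D$. Consequently,
$$
\sum_vp_v\big(1-e^{-q\Delta_v}\big)\ge qc'\sum_{i=1}^j\Big(1-\frac{\phi_i}\zeta\Big),\qquad
c'=(1-\varepsilon')^2\Big(\frac12-\frac1q\Big)\frac Dd.
$$
Since $1-A=\frac12+\frac1{2D}$, we have $c'\ge1-A-\varepsilon$. Multiply by the integrand of $\Lambda_j$, which is at most one, and take expectations. By (6.5), this proves (c).

### 6.3. Bounded degree

Now let $d<d_0(\varepsilon)$. Constants may depend on $d$, since only finitely many values occur.

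Take $q_0,r_0$ from Lemma 5.3 at accuracy $\varepsilon'$. Choose $q\ge q_0$ large enough for Lemma 6.1. Then choose $r_1\ge r_0$ with $2qD^{-r_1}\le\varepsilon'$, and put $k=\lceil r_1/\varepsilon'\rceil$.

By continuity, there is $\varepsilon_1>0$ such that Lemma 5.3 holds with $2\varepsilon'$ in place of $\varepsilon'$ whenever the leaf values and log fugacities are within $\varepsilon_1$ of their critical values. Using Lemma 5.2, choose $R\ge2k+4$ so that the following hold for small $\delta$:

- A nonroot node whose subtree is complete to depth $R-k-2$ has both envelopes within $\varepsilon_1$ of $z_*$.
- A root $v$ whose tree is complete to that depth has $|dp_v-1|\le\varepsilon'$ and $\rho_v\le1+\varepsilon'$.

**Good times.** Call $v$ *tree-like* if $B_R(v)$ induces a tree and all its vertices have degree $d$ in $G$. Call a time $i<\tau$ *good* if $\omega_i$ is tree-like and $\omega_{i'}\notin B_R(\omega_i)$ for all $i'<i-R$. We claim that
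$$
\mathbb E\,\#\{i<\tau:\ i\text{ is not good}\}\le C_\varepsilon.\tag{6.6}
$$

Call $i<\tau$ *dangerous* if some continuation of at most $3R+1$ steps takes a dangling port or revisits a vertex. From such a time, the walk dies within $3R+1$ steps with probability at least $d^{-3R-1}$. The expected number of dangerous times is therefore at most $(3R+1)d^{3R+1}$.

Suppose $i$ is not good. Then $B_R(\omega_i)$ contains a vertex of degree below $d$, a cycle of length at most $2R+1$, or a vertex visited before time $i-R$. Take a shortest path from $\omega_i$ to this target. Let $r\le R$ be maximal such that the path begins with $\omega_i,\omega_{i-1},\dots,\omega_{i-r}$. From time $i-r$, the walk can follow the rest of the path. It then revisits the old vertex, or can take a dangling port, or can go around the cycle. Thus $i-r$ is dangerous, and (6.6) follows.

Let $V'$ consist of the vertices that are not tree-like, together with those within distance $2R$ of $P$. There are at most $C_\varepsilon n\delta$ vertices of the second kind. Part (d) follows from this count, (6.3), and (6.6).

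**Credits.** Let $i\ge1$ be good. A *candidate* for $i$ is a vertex $v$ at distance $r+1$ from $\omega_i$, with $r_1\le r\le k$, whose shortest path from $\omega_i$ avoids $\omega_{i-1}$. Give it weight
$$
W(v)=(c_*-3\varepsilon')D^{-r}.
$$
Set $Y(\omega_{\le i},P)=W(v)$ if $i$ is good and $P\cap B_R(\omega_i)=\{v\}$ for a candidate $v$. Set $Y=0$ in all other cases. Goodness and candidacy depend only on the path $\omega_{\le i}$.

When $Y=0$, iterating (6.2) proves (a). When $Y=W(v)$, the subtree below the node agrees, to depth $R-1$, with the $D$-ary tree from which the parent of $v$ and its descendants are removed. The remaining nodes $k$ levels down therefore have envelopes within $\varepsilon_1$ of $z_*$. The mean value theorem gives
$$
a_\gamma\le e^{-(c_*-2\varepsilon')D^{-r}}\,\|(a_{\gamma'})\|_q+C_\varepsilon h.
$$
Divide by $M$ and take $q$th powers, using $(x+y)^q\le(1+\xi)x^q+C_{\xi,q}y^q$ with a small constant $\xi$. The spare factor $e^{-q\varepsilon'D^{-r}}$ absorbs both $1+\xi$ and $e^{-qkg}$. The additive term is at most $C_\varepsilon\delta^q\le\delta$. This proves (a).

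A new pin $v$ changes the credits only if the walk visits $B_R(v)$ by time $1+Jk$. By (6.3), this has probability at most $C_\varepsilon/(n\delta)$, which proves (b).

**The drift.** Two good times $i<i'$ with $i'-i\ge k$ have no common candidate $v$. Otherwise a path of length at most $k+1$ from $\omega_i$ to $v$ would lie inside the tree $B_R(\omega_{i'})$. By goodness, the segment $\omega_i,\dots,\omega_{i'}$ also lies in this tree. The unique path from $\omega_i$ to $v$ then passes through $\omega_{i'}$ and has length at least $k+2$, a contradiction.

Suppose $v$ is farther than $2R$ from $P$. If $v$ is a candidate for one of the good times $1+lk$ with $l<j$, then pinning it adds exactly $W(v)$ to the total credit. Otherwise the total is unchanged. For such a candidate, $p_v\ge(1-\varepsilon')/d$ and $1-e^{-qW(v)}\ge(1-\varepsilon')qW(v)$. Each good time has $D^{r+1}$ candidates for each $r$, so the sum over its candidates satisfies
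$$
\frac{(1-\varepsilon')^2q}d\sum_vW(v)=(1-\varepsilon')^2q\,(c_*-3\varepsilon')\frac Dd\,(k-r_1+1)\ge q(1-A-\varepsilon)k.
$$

It remains to account for the $C_\varepsilon n\delta$ vertices near $P$ and for the times that are not good. By the estimate used for (b), the vertices near $P$ contribute at most $C_\varepsilon$ in expectation, both to the drift and to the sums just displayed. By (6.6), the times that are not good cost at most $C_\varepsilon$. This proves (c) and completes the proof of Lemma 6.1. ∎

## 7. The matching lower bound

Put $\varphi(\alpha)=-\alpha\log\alpha+D(1-\alpha)\log(1-\alpha)$. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, define the Bethe functional
$$
\Phi(\alpha,\beta)=(\alpha+\beta)\log\lambda+\varphi(\alpha)+\varphi(\beta)-d(1-\alpha-\beta)\log(1-\alpha-\beta).
$$
It equals $(\alpha+\beta)\log\lambda$, plus two binary entropies, minus $d$ times a mutual information. Hence $\Phi\le C$. Let $\Phi_{\max}$ be its maximum, and let $\Phi_{\rm bal}$ be its maximum on $\alpha=\beta$.

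**Lemma 7.1** (The Bethe barrier). *For small $\delta>0$, we have $\Phi_{\max}-\Phi_{\rm bal}\ge2(1-C\delta)\kappa_d\delta^2$. Every maximizer of $\Phi$ satisfies $|\alpha-\beta|\ge2\sqrt\delta/d$.*

*Proof.* Write $\alpha=(1+x+y)/d$ and $\beta=(1+x-y)/d$, and put $\psi(x,y)=d[\Phi(\alpha,\beta)-\Phi(\frac1d,\frac1d)]$. At $1/d$ we have $\varphi''=0$, $\varphi'''=d^3/D$, and $\varphi''''=-2d^4(d-2)/D^2$. Thus, near the origin and uniformly in $d$,
$$
\psi=2\delta x-\frac{2d}{d-2}x^2+\frac dDxy^2-\frac{d(d-2)}{6D^2}y^4+O\big((|x|+y^2)^3\big).
$$
Maximizing the polynomial part over $x$ gives
$$
\frac{d-2}{2d}\delta^2+\frac{d-2}{2D}\delta y^2-\frac{d(d-2)}{24D^2}y^4.
$$
Direct differentiation gives $\partial_x^2\psi(x,0)\le-2$ on the whole domain. The balanced maximum is therefore attained at $x=O(\delta)$ and equals $\frac{d-2}{2d}\delta^2+O(\delta^3)$. Taking $y^2=6D\delta/d$ gains $\frac{3(d-2)}{2d}\delta^2+O(\delta^3)$. This proves the first claim.

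Suppose a maximizer had $y^2\le\delta$. Since $\varphi''\le4d$ on $(0,\frac34]$, we would have $0\le\psi\le2\delta x-x^2+4\delta$. Hence $x=O(\sqrt\delta)$. The expansion then bounds the gain by $\frac{d-2}{2D}\delta^2+O(\delta^{5/2})$, which is smaller than the gain just found. ∎

*Proof of Theorem 1.2.* The limit follows from the lower bound and Theorem 1.1. The lower bound is trivial when $S=O(\log n)$, so assume $S\ge C'\log n$ for a large absolute constant $C'$.

Put $m=\lfloor(n-d-1)/2\rfloor$. Join two sets of $m$ vertices by $d$ independent uniform perfect matchings. The expected weight of the independent sets with $a$ vertices on the left and $b$ on the right, where $a+b\le m$, is
$$
\lambda^{a+b}\binom ma\binom mb\prod_{i=0}^{a-1}\Big(1-\frac b{m-i}\Big)^d\le\exp\Big\{(m+1)\,\Phi\Big(\frac a{m+1},\frac b{m+1}\Big)\Big\}.
$$
Here we used the entropy bound for $\binom{m+1}a$ and $\binom{m+1}b$, together with
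$$
\log\Big(1-\frac b{m-i}\Big)\le\int_i^{i+1}\log\Big(1-\frac b{m+1-r}\Big)dr.
$$
By Markov's inequality, some realization has partition function $Z\le Cn^2e^{m\Phi_{\max}}$ and balanced weight at most $Cne^{m\Phi_{\rm bal}}$. Fix it, and let $W$ be the left occupation minus the right occupation.

Ruozzi [Ruo, Corollary 4.2 and Section 4.2] proved that the partition function of a binary model with log-supermodular factors is at least its Bethe value at every locally consistent family of marginals. This covers bipartite hard-core models, after complementing one side. Apply it with fugacities $\lambda e^{h}$ and $\lambda e^{-h}$ on the two sides, at a maximizer of $\Phi$ or its mirror image. By Lemma 7.1,
$$
Z\,\mu(e^{hW})\ge e^{m\Phi_{\max}+|h|W_*},\qquad W_*=2m\sqrt\delta/d,
$$
for all real $h$. Taking $h=0$ gives
$$
\mu(W=0)\le Cn\,e^{-(1-C\delta)\kappa_dn\delta^2}.
$$

It remains to show that both signs of $W$ carry weight. Put $\ell(h)=\log\mu(e^{hW})$, and take $h=(1+\log(Cn^2))/W_*$. Then $\ell(\pm h)\ge1$, and $2h\le\delta^{3/2}$ because $C'$ is large.

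Convexity gives $\ell'(-2h)<0<\ell'(2h)$, while Lemma 2.1 gives $\ell'(2h)-\ell'(-2h)\le C_0W_*$. Hence $\ell(\pm2h)\le2hC_0W_*=O(\log n)$. By Cauchy–Schwarz,
$$
\mu(\pm W>0)\ge\big(e^{\ell(\pm h)}-1\big)^2e^{-\ell(\pm2h)}\ge n^{-C}.
$$

Merge parallel edges, and add a disjoint star $K_{1,d}$ and at most one isolated vertex. This gives an $n$-vertex simple graph of maximum degree $d$, without changing the law of $W$. One update changes $W$ by at most one. The function $\mathbf 1_{W>0}$ therefore has Dirichlet form at most $\mu(W=0)$, and its variance is at least $n^{-C}$. This bounds $t_{\rm rel}$ from below. The inequality $t_{\rm mix}(1/4)\ge(t_{\rm rel}-1)\log2$ [LP, Theorem 12.5] finishes the proof. ∎

## 8. Further questions

**The exponent at a fixed distance.** Our bounds agree to leading order as $\delta\to0$. For fixed $d$ and fixed small $\delta>0$, does $n^{-1}\log T(n,d,\delta)$ converge to the Bethe barrier $(\Phi_{\max}-\Phi_{\rm bal})/2$?

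**Quantitative errors.** We do not estimate how $\delta_0$ depends on $\varepsilon$. Can the term $\varepsilon\kappa_dn\delta^2$ in Theorem 1.1 be replaced by $O(n\delta^3/d+\log n)$?

**Other spin systems.** Section 4 uses the model only through Lemma 2.1, Theorem 2.2, and elementary marginal bounds. Do random regular graphs also give the worst near-critical exponent for the Ising model?

## References

- [BCLS] D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44 (1995).
- [BGJ+] F. Bencs, L. A. Goldberg, M. Jenssen, M. Jerrum, G. Pete, G. Regts, Y. Yin. On the self-intersection time of non-backtracking random walks. arXiv:2608.09729.
- [CCYZ] X. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413.
- [CE] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
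- [CFYZ] X. Chen, W. Feng, Y. Yin, X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. FOCS 2021.
- [Che] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23 (1952).
- [DLP] J. Ding, E. Lubetzky, Y. Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. *Comm. Math. Phys.* 289 (2009).
- [JLY] Z. Ju, J. Liu, Y. Yin. Fine-grained complexity across the computational phase transition. arXiv:2611.02702.
- [JVV] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43 (1986).
- [LLY] L. Li, P. Lu, Y. Yin. Correlation decay up to uniqueness in spin systems. SODA 2013.
- [LP] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- [MWW] E. Mossel, D. Weitz, N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. *Probab. Theory Related Fields* 143 (2009).
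- [MY] T. Miao, Y. Yin. Sampling matchings in near-linear time. arXiv:2609.21936.
- [Pei] Y. R. Pei. Critical and near-critical influence bounds for ferromagnetic Ising models. arXiv:2609.20866.
- [Rot] O. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* 64 (1985).
- [Ruo] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. NIPS 2012; arXiv:1202.6035.
- [SSSY] A. Sinclair, P. Srivastava, D. Štefankovič, Y. Yin. Spatial mixing and the connective constant: optimal bounds. *Probab. Theory Related Fields* 168 (2017).
- [Wei] D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.
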